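# Relative Performance Guarantees for Convex and Finite-Action Markov Decision Processes: A Necessary and Sufficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon Markov decision processes (MDPs) with known system equations, known nonnegative costs, and independent disturbances whose distributions must be learned from independent data. A relative guarantee promises that, from any given state and time, the computed policy probably costs at most $1+\epsilon$ times the optimum, with a sample size that does not depend on the distributions. We determine exactly when such guarantees exist for MDPs that have boundedly many actions per state or are convex in a finite-dimensional action. No boundedness, Lipschitz, or moment condition is imposed on costs or disturbances. The criterion is deterministic: at each state and time, the empirical MDP of every data set must have an action that stays nearly optimal when a small fraction of the records is replaced arbitrarily. The largest such fraction determines the required sample size up to a square, polynomial factors, and a rescaling of $\epsilon$ by the horizon. One procedure, for which we make no claim of computational efficiency, attains every accuracy whenever that is possible. The ordinary empirical MDP does not. For multiperiod inventory models with convex costs that vanish only at zero net inventory, the criterion becomes an explicit growth condition. When that condition fails, no finite approximation factor can be guaranteed with confidence above one half.

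*Subject classifications:* dynamic programming: Markov; inventory/production: stochastic; statistics: nonparametric.

## 1. Introduction

This article asks which Markov decision processes can be controlled from data to within a prescribed percentage of the optimal cost, whatever the disturbance distributions may be. The decision maker knows the cost functions and the equations that map a state, an action, and a disturbance to the next state. Only the disturbance distributions are unknown.

Cooper and Rangarajan (2012) analyze the *empirical MDP*, in which those distributions are replaced by their empirical counterparts. For general MDPs with Lipschitz costs and value functions and bounded disturbances, they bound the absolute error of the resulting policy. For inventory models with linear holding and shortage costs, they follow Levi et al. (2007) in proving something of a different kind. The bound is on the *relative* error, and one sample size serves for all demand distributions, regardless of scale or tails. It is therefore usable by someone who knows nothing about demand. Its proof relies on the derivatives of the inventory value functions. For general MDPs, Cooper and Rangarajan obtain relative bounds only by adding to their other hypotheses that costs are bounded away from zero. This leaves open what makes the inventory model special, and which other MDPs share its good behavior.

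We answer this question for finite-action MDPs and for MDPs that are convex in a finite-dimensional action. Let $\eta(\epsilon)$ be the largest fraction such that every data set has, at every state and time, an action that remains $(1+\epsilon)$-optimal in the empirical MDP however we replace less than that fraction of the records. We call $\eta(\epsilon)$ the *stability radius*. Its definition involves no sampling. We prove that distribution-free relative guarantees exist for every $\epsilon$ if and only if $\eta(\epsilon)>0$ for every $\epsilon$.

The result is quantitative. Consider a convex MDP with $\tau$ periods and actions in $\mathbb R^d$, and let $n^*(\epsilon,\delta)$ be the number of records per period needed for accuracy $\epsilon\le1$ and confidence $1-\delta$. For $\delta\le 1/(2d+2)$,

$$
\frac{1}{2(d+1)\,\eta(\epsilon)}\;\le\; n^*(\epsilon,\delta)\;\le\;\tilde O\!\left(\frac{d^2\tau^3}{\eta(\epsilon/4\tau)^2}\right),
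$$

where $\tilde O$ hides a logarithmic factor. The state and disturbance spaces are arbitrary. The upper bound is attained by a single procedure, whose guarantee also holds in expectation over the data even when costs are unbounded. The general guarantee applies to each starting state and time separately. For inventory models we make it simultaneous.

The main difficulty is the upper bound. With arbitrary tails, a rare disturbance that is absent from the data can account for nearly all of the expected cost. Hence value functions cannot be estimated to relative accuracy, and one cannot argue that the empirical and true value functions are close. Nor does stability apply directly to the true distribution, which may be at total variation distance one from every empirical distribution.

Our proof instead compares data sets with one another. Concentration of measure shows that an action that is stable for a non-negligible share of data sets is nearly optimal for almost all of them. A resampling argument shows that the exceptional data sets carry little of the *expected cost*, however heavy the tails are. The selected actions therefore nearly satisfy a Bellman inequality for the *mean* of the empirical value function, and this inequality can be iterated over time. Continuous actions are handled by rounding the action obtained from one batch of data to a grid built from other batches.

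Earlier relative guarantees rest on sufficient conditions for particular model classes. Besides the papers above, they include Levi et al. (2015) for the newsvendor, Cheung and Simchi-Levi (2019) for capacitated inventory, Begen et al. (2012) for appointment scheduling, and Halman (2020) for structured dynamic programs. Charikar et al. (2005) and Swamy and Shmoys (2012) treat stochastic programs in which postponing a purchase inflates its price by a bounded factor. The former paper's separate treatment of ordinary and expensive scenarios is a precursor of our Theorem 2. For linear-cost inventory models, the specialized sample sizes are better than those from our general theory. We know of no earlier necessary and sufficient condition for relative guarantees in MDPs.

Absolute guarantees have a larger literature; see Shapiro (2006), Xie et al. (2024), Qin et al. (2026), Pla et al. (2026), and Ramani (2026). These bounds depend on a scale of costs or disturbances. They do not control the relative error when the optimal cost is small compared with that scale.

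Several of our ideas come from statistics. Shalev-Shwartz et al. (2010), building on Bousquet and Elisseeff (2002), characterize one-stage learning with bounded losses and additive error through stability of algorithms. Replacement of a fraction of the data underlies the breakdown point of Donoho and Huber (1983). Donoho and Liu (1991) relate estimation rates to moduli of continuity. Scoring an output by a number of changed records is familiar from differential privacy (Asi and Duchi 2020, Hopkins et al. 2023). Our concentration step is the blowing-up lemma (see Marton 1986), and our lower bound combines a standard coupling with the centerpoint argument of Rado (1946).

In summary, the contributions are the following. (1) We characterize the convex and finite-action MDPs that admit distribution-free relative guarantees. (2) We give one procedure that serves all such MDPs, and we show that the empirical MDP does not. (3) We give a checkable inequality that implies stability. (4) We classify inventory models with convex holding and shortage costs, and we obtain a relative guarantee for input-constrained linear-quadratic control.

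Section 2 sets out the model and §3 the procedure. Section 4 states the general results, §5 treats inventory models, §6 contains examples, and §7 concludes. Proofs are in §S-1 and §S-2 of the supplement, which follows §7.

## 2. Markov Decision Processes

Periods are indexed by $t=1,\dots,\tau$. The state space $\mathscr X$ and the disturbance spaces $\mathscr Z_t$ are arbitrary. In state $x$ at time $t$, the decision maker chooses an action $q$ from a nonempty set $\mathscr A_t(x)$. A disturbance $Z_t$ with distribution $F_t$ then occurs, the cost $c_t(x,q,Z_t)\in[0,\infty)$ is paid, and the state becomes $\psi_t(x,q,Z_t)$. Disturbances in different periods are independent. Write $F=(F_1,\dots,F_\tau)$.

A policy $\pi$ assigns an action $\pi_t(x)$ to each $(t,x)$. Let $C_t^\pi(x;z)$ be its total cost from $(t,x)$ along the disturbance path $z=(z_t,\dots,z_\tau)$. Let $J_t^{F,\pi}(x)$ be the expectation of this cost under $F$, and put $V_t^F(x)=\inf_\pi J_t^{F,\pi}(x)$. These expectations may be infinite.

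A *data set of size $n$* is an array $S=(z_t^i:\ t\le\tau,\ i\le n)$ with $z_t^i\in\mathscr Z_t$. Its entries are called *records*. A superscript $S$ in place of $F$ refers to the empirical distributions of $S$. The empirical MDP is solved by setting $V_{\tau+1}^S=0$ and

$$
V_t^S(x)=\inf_{q\in\mathscr A_t(x)}W_t^S(x,q),\qquad W_t^S(x,q)=\frac1n\sum_{i=1}^n Y_t^S(x,q,z_t^i),\tag{1}
$$

where

$$
Y_t^S(x,q,z)=c_t(x,q,z)+V_{t+1}^S(\psi_t(x,q,z)).
$$

**Assumption 1.** One of the following holds.

* *Convex case.* Each $\mathscr A_t(x)$ is a closed convex subset of $\mathbb R^d$, and $W_t^S(x,\cdot)$ is convex and lower semicontinuous on it for every $S$. We put $H=d+1$ and $\ell=d+2$.
* *Finite case.* Each $\mathscr A_t(x)$ has at most $m$ elements. We put $H=m$ and $\ell=1$.

The convex case includes Euclidean models in which the action sets are closed, convex, and independent of the state, $\psi_t$ is affine in $(x,q)$, and $c_t$ is finite and convex in $(x,q)$. The dependence on the disturbance is unrestricted.

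A *procedure* maps a data set, and possibly independent random numbers, to a policy. We suppose that all records are independent and that those of period $t$ have distribution $F_t$. Let $\tilde V_t(x)$ be the true expected cost from $(t,x)$ of the returned policy. It is a random variable because the policy depends on the data. The procedure has an *$(\epsilon,\delta)$-guarantee* if

$$
\mathbb P\big[\tilde V_t(x)\le(1+\epsilon)V_t^F(x)\big]\ge1-\delta\qquad\text{for all }F,\ t,\ x.\tag{2}
$$

The least data size for which such a procedure exists is $n^*(\epsilon,\delta)$, which may be infinite.

We assume throughout that value functions, selected actions, and the sets of data sets defined from them are measurable. For discrete $F$ this convention is unnecessary, since all expectations are countable sums. In the inventory and linear-quadratic models below, $W_t^S$ and $V_t^S$ are continuous in the data, state, and action, and breaking ties by least norm gives Borel selections.

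## 3. A Stabilized Empirical Approach

For data sets of equal size, let $\operatorname{dist}(S,S')$ be the number of positions $(t,i)$ at which they differ.

**Definition 1.** Let $S$ have size $n$. An action $q\in\mathscr A_t(x)$ is *$(\epsilon,\eta)$-stable* for $S$ at $(t,x)$ if

$$
W_t^{S'}(x,q)\le(1+\epsilon)V_t^{S'}(x)\qquad\text{whenever }\operatorname{dist}(S,S')<\eta n.\tag{3}
$$

The *stability radius* $\eta(\epsilon)$ is the largest $\eta\in[0,1]$ for which such an action exists for all $n$, $S$, $t$, and $x$.

A largest value exists because distances are integers and the condition on the distance is strict. The replacement records in (3) are arbitrary and may change the optimal cost by any factor. Only the relative merit of the action must survive.

The procedure has parameters $\epsilon\in(0,1]$ and $\delta\in(0,1)$ and a batch size $n$. Put

$$
\theta=1+\frac{\epsilon}{4\tau},\qquad \gamma=\frac{\epsilon\delta}{4\tau},\qquad M=2n^\tau,\qquad N=\Big\lceil\frac{4\ell M}{\gamma}\Big\rceil .
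$$

For a data set $S$ of size $n$, let $\pi_t^S(x)$ be an action that is $(\epsilon/4\tau,\,r/n)$-stable with the largest possible $r\in\{0,\dots,n\}$. This choice does not require knowledge of the stability radius. The analysis uses only that $\pi_t^S(x)$ is $(\epsilon/4\tau,\,\eta(\epsilon/4\tau))$-stable, so any action with that property will do.

The *stabilized procedure* takes $\tau\ell n$ records from each period and splits them into $\tau\ell$ data sets of size $n$, called batches. It assigns $\ell$ batches to each period's decision rule. If $S_1,\dots,S_\ell$ are the batches for period $t$, it computes $q_j=\pi_t^{S_j}(x)$ for each $j$.

In the finite case, the returned action is $\hat q_t(x)=q_1$.

In the convex case, the $d+2$ points $q_j$ are affinely dependent. Choose an affine dependence and an index $i$ whose coefficient has the largest absolute value. Dividing by that coefficient gives

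$$
q_i=\sum_{j\ne i}\alpha_jq_j,\qquad \sum_{j\ne i}\alpha_j=1,\qquad|\alpha_j|\le1.
$$

With $\beta_j=\lceil N\alpha_j\rceil-N\alpha_j\in[0,1)$, the returned action is

$$
\hat q_t(x)=\frac{\sum_{j\ne i}\lceil N\alpha_j\rceil q_j}{\sum_{j\ne i}\lceil N\alpha_j\rceil}=\frac{Nq_i+\sum_{j\ne i}\beta_jq_j}{N+\sum_{j\ne i}\beta_j}.\tag{4}
$$

The second expression shows that $\hat q_t(x)$ is feasible and puts almost all its weight on $q_i$. The first shows that it belongs to a list of at most $\Lambda=(2N+1)^{d+1}$ actions determined by the batches other than $S_i$. In the finite case we put $\Lambda=m$.

Finding a stable action can be harder than solving the empirical MDP. Our results concern the amount of data and not the running time.

## 4. A Characterization of Relative Performance Guarantees

The first part of our main theorem is a lower bound for every procedure. The second part is a guarantee for the stabilized procedure, and the third converts it to a sample size.

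**Theorem 1.** *Suppose Assumption 1 holds.*

1. *Fix $\epsilon>0$ and $\delta<1/H$. Suppose some procedure using $n$ records per period satisfies (2), even if only for finitely supported $F$. Then*
$$
\eta(\epsilon)\ge\frac{1/H-\delta}{n}.
$$

2. *Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and suppose $\eta=\eta(\epsilon/4\tau)>0$. If the batch size satisfies*
$$
n\ge\frac{8\tau}{\eta^2}\log\frac{10\ell^2\Lambda M^2}{\gamma},\tag{5}
$$
*then the stabilized procedure has an $(\epsilon,\delta)$-guarantee. Moreover,*
$$
\mathbb E\,\tilde V_t(x)\le(1+\epsilon)V_t^F(x)\qquad\text{for all }F,\ t,\ x.\tag{6}
$$

3. *There is an absolute constant $C$ such that (5) can be met with a total number of records per period of at most*
$$
C\,\frac{\ell^2\tau^3}{\eta^2}\log\frac{2H\tau}{\epsilon\delta\eta}.
$$

The characterization follows at once.

**Corollary 1.** *Under Assumption 1, the following are equivalent.*

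1. *$\eta(\epsilon)>0$ for every $\epsilon>0$.*
2. *For every $\epsilon>0$, some procedure with a finite sample size satisfies (2) for some $\delta<1/H$ and all finitely supported $F$.*
3. *For all $\epsilon\in(0,1]$ and $\delta\in(0,1)$, the stabilized procedure with a large enough batch size satisfies (2) and (6).*

Thus a weak guarantee for any tailored method implies a strong guarantee for the stabilized procedure. Suppose the tailored method attains accuracy $\epsilon/4\tau$ and confidence $1-1/(2H)$ with $n_0$ records. Then the stabilized procedure attains (2) and (6) with $\tilde O(\ell^2H^2\tau^3n_0^2)$ records, and the dependence on $1/\delta$ is logarithmic.

Inequality (6) bounds the cost of the randomized policy that first draws data and then follows the computed actions. Cooper and Rangarajan (2012, §4) bound this quantity for the empirical MDP under the further assumption of bounded costs, since an unlucky sample could otherwise be arbitrarily expensive. The stabilized procedure needs no such assumption.

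Part 1 of the theorem also applies to large $\epsilon$. This has a consequence for coarse approximation: either one record per period gives a finite factor, or no number of records does.

**Corollary 2.** *Suppose Assumption 1 holds and $n^*(\epsilon,\delta)<\infty$ for some $\epsilon<\infty$ and $\delta<1/H$. Then there are a constant $\rho<\infty$ and a procedure using one record per period such that $\mathbb E\tilde V_t(x)\le\rho V_t^F(x)$ for all $F$, $t$, and $x$.*

We next give a way to verify stability. A *trimmed empirical MDP* is obtained from (1) by restricting the sum in each period to a nonempty set of indices while keeping the factor $1/n$.

**Theorem 2.** *Suppose the infima in every trimmed empirical MDP are attained. Fix $\epsilon\in(0,1]$ and $K\ge1$. Suppose that*

$$
Y_t^S(x,q,z)\le(1+\epsilon)\,Y_t^S(x',q',z)+K\big[c_t(x,q,z^\circ)+c_t(x',q',z^\circ)\big]\tag{7}
$$

*for all $S$ and $t$, all feasible pairs $(x,q)$ and $(x',q')$, and all $z,z^\circ\in\mathscr Z_t$. Then $\eta(3\epsilon)\ge\epsilon^2/(18K)$.*

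Condition (7) says that two decisions that are both cheap under one disturbance cannot have very different consequences under another. It is unaffected by rescaling costs and permits superlinear growth. The stable action in the proof comes from the trimming of a given size that has the least optimal cost. This is a dynamic analog of least trimmed squares (Rousseeuw 1984).

## 5. Application to Multiperiod Inventory Models

Let $x\in\mathbb R$ be the inventory level, $q\ge0$ the order quantity, and $z\ge0$ the demand. Orders arrive immediately. The cost and the next state are

$$
c_t(x,q,z)=k_t(x+q-z),\qquad\psi_t(x,q,z)=\phi(x+q-z),
$$

where $\phi(u)=u$ for backorders and $\phi(u)=u^+$ for lost sales. We allow any convex $k_t:\mathbb R\to[0,\infty)$ with $k_t(0)=0$ and $k_t(u)>0$ for $u\ne0$. Cooper and Rangarajan (2012) treat $k_t(u)=h_tu^++b_t(-u)^+$.

The usual induction shows that $V_t^S$ is convex and nondecreasing, and that $W_t^S(x,q)$ is a finite, convex, coercive function of $x+q$. The same is true after trimming. Hence Assumption 1 holds with $d=1$, and the infima in Theorem 2 are attained. Define

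$$
\Gamma=\max_{t\le s\le\tau}\ \sup_{u\ne0}\ \frac{k_s(2u)}{k_t(-u)},
$$

where the maximum is over both $t$ and $s$. Finiteness of $\Gamma$ means three things. Overage and underage costs are comparable at every scale, doubling an error raises its cost by a bounded factor, and later costs are at most a constant multiple of earlier ones.

**Theorem 3.** *Consider the inventory model above.*

1. *Suppose $\Gamma<\infty$, and fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$. There is a procedure that returns a base-stock policy and satisfies, for all demand distributions,*
$$
\mathbb P\big[\tilde V_t(x)\le(1+\epsilon)V_t^F(x)\text{ for all }x\text{ and }t\big]\ge1-\delta.
$$
*It uses at most $(2\tau/\epsilon)^{a}\log(2/\delta)$ records per period, where $a$ depends only on $\Gamma$.*

2. *Suppose $\Gamma=\infty$. Then $n^*(\epsilon,\delta)=\infty$ for every $\epsilon<\infty$ and every $\delta<1/2$.*

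For example, take $k_t(u)=h_t(u^+)^{\nu}+b_t((-u)^+)^{\nu'}$ with $h_t,b_t>0$ and $\nu,\nu'\ge1$. A relative guarantee exists exactly when $\nu=\nu'$. Quadratic costs on both sides can be handled without any bound on the moments of demand. Linear holding costs with quadratic shortage costs admit no finite factor. Symmetry alone is not enough either, since $k_t(u)=e^{|u|}-1$ gives $\Gamma=\infty$.

## 6. Examples

*Constrained linear-quadratic control.* Let $\psi_t=Ax+Bq+z$ and $c_t=\|Ax+Bq+z\|^2+q^\top Rq$, where $R$ is positive definite and $q$ is restricted to a closed convex subset of $\mathbb R^d$. Given two state-action pairs, put $\Delta=A(x-x')+B(q-q')$. Then

$$
\|\Delta\|^2\le2\big[c_t(x,q,z^\circ)+c_t(x',q',z^\circ)\big],\qquad q^\top Rq\le c_t(x,q,z^\circ).
$$

Let the first system copy the optimal future actions of the second. Their subsequent states differ by $\Delta,A\Delta,A^2\Delta,\dots$. Because $\|u+v\|^2\le(1+\epsilon)\|u\|^2+(2/\epsilon)\|v\|^2$, inequality (7) holds with

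$$
K=1+\frac4\epsilon\sum_{j=0}^{\tau-1}\|A^j\|^2.
$$

Theorems 1 and 2 give a relative guarantee for all disturbance distributions. The sample size is polynomial in $d$, $\tau$, $1/\epsilon$, $\log(1/\delta)$, and $\sum_j\|A^j\|^2$, with no further dependence on the state dimension or the constraint set.

*Failure of the empirical MDP.* Let $\tau=1$, $x\in(0,1/2]$, $q\in[0,1]$, $z\in\{0,1\}$, and

$$
c_1(x,q,z)=1+q(z/x-x).
$$

Fix $\epsilon\le1$. If $x\le\epsilon/2$, then $q=0$ is $(1+\epsilon)$-optimal for every data set. Otherwise, replacing a fraction $\eta$ of the records changes the cost difference between two actions by at most $2\eta/\epsilon$. All costs are at least $1/2$, so $\eta(\epsilon)\ge\epsilon^2/4$ and the stabilized procedure succeeds.

Now let $z=1$ have probability $\sqrt x$. With probability at least $1-n\sqrt x$, all $n$ records are zero and the empirical MDP chooses $q=1$. This action costs at least $1/\sqrt x$, while $q=0$ costs one. Letting $x\downarrow0$ shows that the empirical MDP has no finite-factor guarantee at any sample size.

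*The gap between $1/\eta$ and $1/\eta^2$.* Both orders occur with $\tau=1$. For the cost $(q-z)^2$ on $\mathbb R$, the sample mean has expected relative error $1/n$, so $n^*(\epsilon,1/4)\le\lceil4/\epsilon\rceil$. For an all-zero data set, only $q=0$ can be stable. Changing a fraction $f$ of the records to one gives this action the ratio $1/(1-f)$, so $\eta(\epsilon)\le\epsilon$. Here $n^*$ has order $1/\eta(\epsilon)$ for $\epsilon\le1$.

For two actions with costs $1+z$ and $2-z$, where $z\in\{0,1\}$, we have $\eta(\epsilon)\ge\epsilon/2$ for $\epsilon\le1$. Choosing well amounts to detecting a bias of order $\epsilon$ in a coin, which takes order $\epsilon^{-2}$ tosses. Thus the square in Theorem 1 cannot be removed.

## 7. Conclusion

For convex and finite-action MDPs, distribution-free relative guarantees exist exactly when empirical decisions can be made insensitive to a small fraction of the records. A single procedure then provides the guarantee, both with high probability and in expectation. In the inventory setting, the property that matters is balanced and moderate growth of the costs, and linearity is one instance of it.

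The characterization concerns guarantees at every state and time, with data that are independent across periods. We have not characterized guarantees required only at one initial state, nor treated general nonconvex continuous actions. It would also be useful to identify broad classes in which stable actions can be computed efficiently.

## Supplement

### S-1. Proofs for Section 4

We use two classical results. *Helly's theorem* states that a family of compact convex sets in $\mathbb R^d$ has a common point if every $d+1$ or fewer of them do. *McDiarmid's inequality* (McDiarmid 1989) concerns a function $f$ of $L$ independent variables that changes by at most one when any single variable is changed. It states that each of $\mathbb P[f-\mathbb Ef\ge u]$ and $\mathbb P[f-\mathbb Ef\le-u]$ is at most $\exp(-2u^2/L)$ for $u>0$.

**Proof of Theorem 1, part 1.** Put $\eta=(1/H-\delta)/n$. Fix $(t,x)$ and a data set $S$ of any size $L$. Run the procedure on $n$ records per period drawn with replacement from $S$, and let $\mu$ be the distribution of its action at $(t,x)$. For $S'$ with $\operatorname{dist}(S,S')<\eta L$, define

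$$
\mathscr K(S')=\{q\in\mathscr A_t(x):W_t^{S'}(x,q)\le(1+\epsilon)V_t^{S'}(x)\}.
$$

A policy that starts with $q$ costs at least $W_t^{S'}(x,q)$ under $S'$. By (2), when the procedure is run on draws from $S'$, its action lies in $\mathscr K(S')$ with probability at least $1-\delta$.

Couple the two runs by using the same random indices and auxiliary random numbers. Their inputs differ with probability at most $n\operatorname{dist}(S,S')/L$. Because distances are integers, this is bounded by a number $\xi<1/H-\delta$ that does not depend on $S'$. Hence

$$
\mu(\mathscr K(S'))\ge1-\delta-\xi>1-1/H.
$$

In the finite case, some action has $\mu$-mass at least $1/H$, and it must lie in every $\mathscr K(S')$. In the convex case, take a closed ball whose complement has $\mu$-mass less than $1-H(\delta+\xi)$. Any $H=d+1$ of the closed convex sets $\mathscr K(S')$ meet inside this ball, so Helly's theorem gives a point common to all of them. In either case we have found an $(\epsilon,\eta)$-stable action. $\square$

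For part 2, fix $F$, put $\eta=\eta(\epsilon/4\tau)$, and let $n$ satisfy (5). Define

$$
p=\exp\big(-\eta^2n/(8\tau)\big).
$$

Condition (5) says that $p\le\gamma/(10\ell^2\Lambda M^2)$. It implies $\eta n\ge8\tau$ and $pM\le1/2$. Note also that $\theta^\tau\le e^{\epsilon/4}\le1+\epsilon/3\le2$.

Let $S$ now be a random data set of size $n$ drawn from $F$, and define

$$
\bar V_t(x)=\mathbb E\,V_t^S(x),\qquad\bar W_t(x,q)=\mathbb E\,W_t^S(x,q).
$$

An *index path* $I=(i_t,\dots,i_\tau)$ selects the records $S_I=(z_t^{i_t},\dots,z_\tau^{i_\tau})$. The empirical cost $J_t^{S,\pi}(x)$ is the average of $C_t^\pi(x;S_I)$ over all index paths, and each $S_I$ has distribution $F_t\times\dots\times F_\tau$. So $\mathbb EJ_t^{S,\pi}=J_t^{F,\pi}$ for every fixed policy $\pi$, and therefore

$$
\bar V_t(x)\le V_t^F(x),\qquad\bar W_t(x,\pi_t(x))\le J_t^{F,\pi}(x).\tag{S1}
$$

Since $V_{t+1}^S$ is independent of the period-$t$ records, we also have

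$$
\bar W_t(x,q)=\int\big[c_t(x,q,z)+\bar V_{t+1}(\psi_t(x,q,z))\big]\,dF_t(z).\tag{S2}
$$

The first lemma is a crude bound. The large factor $M$ will enter the sample size only through its logarithm. For a disturbance path $z=(z_t,\dots,z_\tau)$, let $S[z]$ be $S$ with the first record of each period $s\ge t$ replaced by $z_s$.

**Lemma S-1.** *Let $Z$ be a path drawn from $F$ independently of $S$. Then*

$$
J_t^{F,\pi^S}(x)\le M\,\mathbb E\big[V_t^{S[Z]}(x)\,\big|\,S\big].\tag{S3}
$$

*Consequently, each of $\mathbb EJ_t^{F,\pi^S}(x)$, $V_t^F(x)$, and $\mathbb E\bar W_t(x,\pi_t^S(x))$ is at most $M\bar V_t(x)$.*

*Proof.* We have $\operatorname{dist}(S,S[z])\le\tau<\eta n$. Thus every action of $\pi^S$ is within a factor $\theta$ of optimal in the empirical MDP of $S[z]$. Backward induction gives

$$
J_t^{S[z],\pi^S}(x)\le\theta^\tau V_t^{S[z]}(x).
$$

In that MDP the path $z$ has probability at least $n^{-\tau}$. Costs are nonnegative, so

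$$
C_t^{\pi^S}(x;z)\le(n\theta)^\tau V_t^{S[z]}(x).\tag{S4}
$$

Integrating over $z$ proves (S3). The consequences follow from (S1) and the fact that $S[Z]$ has the same distribution as $S$. $\square$

For a collection $\mathscr E$ of data sets, let $\mathscr E^{r}$ consist of the data sets at distance at most $r$ from some member of $\mathscr E$. Call $\mathscr E$ *negligible* if $\mathbb P[S\in\mathscr E^{2\tau}]\le p$. An event of small probability can carry most of the expected cost. The next lemma shows that a negligible event cannot.

**Lemma S-2.** *If $\mathscr E$ is negligible, then for all $t$, $x$, and $q\in\mathscr A_t(x)$,*

$$
\mathbb E\big[W_t^S(x,q)\,1\{S\in\mathscr E\}\big]\le pM\,\bar W_t(x,q),\tag{S5}
$$

$$
\mathbb E\big[\bar W_t(x,\pi_t^S(x))\,1\{S\in\mathscr E\}\big]\le pM^2\,\bar V_t(x).\tag{S6}
$$

*Proof.* We first claim that for any fixed policy $\pi$ and any collection $\mathscr G$,

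$$
\mathbb E\big[J_t^{S,\pi}(x)\,1\{S\in\mathscr G\}\big]\le\mathbb P[S\in\mathscr G^{\tau}]\;J_t^{F,\pi}(x).\tag{S7}
$$

Fix an index path $I$, and form $S^*$ by redrawing the records $S_I$ independently. Then $S^*$ is distributed as $S$ and is independent of $S_I$. Moreover, $S\in\mathscr G$ implies $S^*\in\mathscr G^\tau$. Hence

$$
\mathbb E\big[C_t^\pi(x;S_I)1\{S\in\mathscr G\}\big]\le\mathbb E\big[C_t^\pi(x;S_I)\big]\,\mathbb P[S^*\in\mathscr G^\tau].
$$

Averaging over $I$ proves (S7).

For (S5), let $S^\circ$ be an independent copy of $S$. Let $\pi$ take action $q$ at $(t,x)$ and follow $\pi^{S^\circ}$ afterward. Then $W_t^S(x,q)\le J_t^{S,\pi}(x)$. Apply (S7) with $\mathscr G=\mathscr E$, conditionally on $S^\circ$. By Lemma S-1 at time $t+1$ and (S2), the mean of $J_t^{F,\pi}(x)$ over $S^\circ$ is at most $M\bar W_t(x,q)$. This gives (S5).

For (S6), observe that $S\in\mathscr E$ implies $S[Z]\in\mathscr E^\tau$. By (S1) and (S3), the left side of (S6) is at most

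$$
M\,\mathbb E\big[V_t^{S[Z]}(x)1\{S[Z]\in\mathscr E^\tau\}\big]=M\,\mathbb E\big[V_t^S(x)1\{S\in\mathscr E^\tau\}\big].
$$

Apply (S7) with $\mathscr G=\mathscr E^\tau$ and take the infimum over $\pi$. The resulting bound is $pMV_t^F(x)$, which is at most $pM^2\bar V_t(x)$ by Lemma S-1. $\square$

Fix $(t,x)$. For an action $q$ and a nonnegative function $g$ of the data set, define

$$
\mathscr E(q,g)=\big\{S:\ W_t^{S'}(x,q)\le g(S')\text{ for all }S'\text{ with }\operatorname{dist}(S,S')<\eta n\big\}.
$$

**Lemma S-3.** *Suppose $\bar W_t(x,q)<\infty$. Then either $\mathscr E(q,g)$ is negligible or*

$$
(1-pM)\,\bar W_t(x,q)\le\mathbb E\,g(S).
$$

*Proof.* Write $\mathscr E=\mathscr E(q,g)$ and $\mathscr B=\{S:W_t^S(x,q)>g(S)\}$. We show that one of these is negligible. This is clear if either is empty. Otherwise, their members are at distance at least $\eta n$ from each other. So $\mathscr E^{2\tau}$ and $\mathscr B^{2\tau}$ are at distance at least $\eta n-4\tau\ge\eta n/2$.

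Let $f(S)$ be the distance from $S$ to $\mathscr E^{2\tau}$. It vanishes on $\mathscr E^{2\tau}$ and is at least $\eta n/2$ on $\mathscr B^{2\tau}$. Thus either $f\le\mathbb Ef-\eta n/4$ throughout the first set, or $f\ge\mathbb Ef+\eta n/4$ throughout the second. McDiarmid's inequality with $L=n\tau$ shows that the set in question has probability at most $p$.

If $\mathscr E$ is not negligible, then $\mathscr B$ is. Splitting the expectation according to whether $S\in\mathscr B$ and using (S5), we obtain $\bar W_t(x,q)\le\mathbb Eg(S)+pM\bar W_t(x,q)$. $\square$

We can now prove the approximate Bellman inequality.

**Lemma S-4.** *If $\bar V_t(x)<\infty$, then*

$$
\mathbb E\big(\bar W_t(x,\hat q_t(x))-\theta\bar V_t(x)\big)^+\le\gamma\bar V_t(x).
$$

*Proof.* Suppress $t$ and $x$, and write $\Sigma=\sum_{j=1}^\ell\bar W(q_j)$. Lemma S-1 gives $\mathbb E\Sigma\le\ell M\bar V$, so $\Sigma$ is almost surely finite. For each $i\le\ell$, define

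$$
g_i(S')=\theta V^{S'}+\frac1N\sum_{j\ne i}W^{S'}(q_j).
$$

In the convex case, let $\mathscr Q_i$ consist of the feasible actions of the form $\sum_{j\ne i}a_jq_j/\sum_{j\ne i}a_j$, where the $a_j$ are integers in $[-N,N]$ with positive sum. In the finite case, let $\mathscr Q_1$ be the action set. Then $|\mathscr Q_i|\le\Lambda$, and both $g_i$ and $\mathscr Q_i$ are determined by the batches other than $S_i$.

Let $\mathscr N_i$ be the union of those sets $\mathscr E(q,g_i)$, $q\in\mathscr Q_i$, that are negligible. Condition on the batches other than $S_i$. The event $S_i\in\mathscr N_i$ then has probability at most $\Lambda p$. Using this bound and Lemma S-1 for the terms $j\ne i$ of $\Sigma$, and (S6) for the term $j=i$, we get

$$
\mathbb E\big[\Sigma\,1\{S_i\in\mathscr N_i\}\big]\le\ell\Lambda pM^2\bar V.\tag{S8}
$$

Now let $i$ be the index selected by the procedure, with $i=1$ in the finite case. Then $\hat q\in\mathscr Q_i$. By (4), convexity, and nonnegativity, every data set $S'$ satisfies

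$$
W^{S'}(\hat q)\le W^{S'}(q_i)+\frac1N\sum_{j\ne i}W^{S'}(q_j).
$$

In the finite case this is trivial. Taking expectations over $S'$ gives $\bar W(\hat q)\le\Sigma$. Because $q_i$ is stable for $S_i$, the same inequality shows that $S_i\in\mathscr E(\hat q,g_i)$.

If $S_i\notin\mathscr N_i$, it follows that $\mathscr E(\hat q,g_i)$ is not negligible. Lemma S-3 and the inequality $(1-pM)^{-1}\le1+2pM\le2$ then give

$$
\bar W(\hat q)\le\theta\bar V+4pM\bar V+\frac2N\Sigma.
$$

If $S_i\in\mathscr N_i$, we use $\bar W(\hat q)\le\Sigma$ instead. Summing (S8) over the $\ell$ possible indices, we conclude that

$$
\mathbb E\big(\bar W(\hat q)-\theta\bar V\big)^+\le\Big(\frac{2\ell M}{N}+4pM+\ell^2\Lambda pM^2\Big)\bar V\le\Big(\frac\gamma2+5\ell^2\Lambda M^2p\Big)\bar V\le\gamma\bar V.\qquad\square
$$

**Proof of Theorem 1, part 2.** Define

$$
e_t(x)=\big(\tilde V_t(x)-\theta^{\tau-t+1}\bar V_t(x)\big)^+,\qquad\gamma_t=(\theta+\gamma)^{\tau-t+1}-\theta^{\tau-t+1},
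$$

with $e_t(x)=0$ when $\bar V_t(x)=\infty$. We show by backward induction that $\mathbb Ee_t(x)\le\gamma_t\bar V_t(x)$. Both sides vanish at $t=\tau+1$.

Suppose $\bar V_t(x)<\infty$, and write $\hat q=\hat q_t(x)$. The recursion for the cost of a policy and (S2) give

$$
e_t(x)\le\theta^{\tau-t}\big(\bar W_t(x,\hat q)-\theta\bar V_t(x)\big)^++\int e_{t+1}(\psi_t(x,\hat q,z))\,dF_t(z).
$$

The function $e_{t+1}$ depends only on the batches assigned to later decision rules, so it is independent of $\hat q$. By the induction hypothesis, (S2), and Lemma S-4, the integral has expectation at most

$$
\gamma_{t+1}\,\mathbb E\bar W_t(x,\hat q)\le\gamma_{t+1}(\theta+\gamma)\bar V_t(x).
$$

Lemma S-4 also bounds the first term. Since $\theta^{\tau-t}\gamma+(\theta+\gamma)\gamma_{t+1}=\gamma_t$, the induction is complete.

We have $(\theta+\gamma)^\tau\le e^{\epsilon/2}\le1+\epsilon$. Therefore $\mathbb E\tilde V_t(x)\le(1+\epsilon)\bar V_t(x)$, and (S1) gives (6).

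Also, $\gamma_t\le2\tau\gamma=\epsilon\delta/2$. If $0<\bar V_t(x)<\infty$, Markov's inequality yields

$$
\mathbb P\big[\tilde V_t(x)>(1+\epsilon)V_t^F(x)\big]\le\mathbb P\big[e_t(x)>\tfrac23\epsilon\bar V_t(x)\big]\le\delta.
$$

If $\bar V_t(x)=0$, then $\tilde V_t(x)=0$ almost surely. If $\bar V_t(x)=\infty$, then $V_t^F(x)=\infty$. So (2) holds in every case. $\square$

**Proof of Theorem 1, part 3.** Let $\Xi=2H\tau/(\epsilon\delta\eta)\ge2$. From the definitions of $M$, $N$, and $\Lambda$, the logarithm in (5) is at most $C_1\ell\tau\log(n\Xi)$ for an absolute constant $C_1$. Take $n=\lceil C_2\ell\tau^2\eta^{-2}\log\Xi\rceil$ with $C_2\ge1$. Because $\ell\le2H$, we have $n\le2C_2\Xi^3$, and so $\log(n\Xi)\le4\log\Xi+\log(2C_2)$. Thus (5) holds when $C_2$ is a large enough absolute constant. The procedure uses $\tau\ell n$ records per period. $\square$

**Proof of Corollary 2.** Theorem 1 gives $\eta(\epsilon)>0$. Choose $n>\tau/\eta(\epsilon)$, and form $S$ by repeating the single record of each period $n$ times. Use a policy of $(\epsilon,\eta(\epsilon))$-stable actions for $S$. Inequality (S4) is deterministic and holds with $1+\epsilon$ in place of $\theta$. For an independent path $Z$, every index path of $S[Z]$ still has distribution $F_t\times\dots\times F_\tau$. Hence $\mathbb EV_t^{S[Z]}(x)\le V_t^F(x)$, and we may take $\rho=(n(1+\epsilon))^\tau$. $\square$

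**Proof of Theorem 2.** Put $\eta=\epsilon^2/(18K)$. Fix a data set $S$ of size $n$, a state $x$, and a starting time, which we relabel as 1. Let $r$ be the largest integer below $\eta n$. If $r=0$, an optimal action for $S$ is stable. Otherwise put $R=\lceil r/\epsilon\rceil$, so that

$$
\frac{R+r}{n}\le\frac{3r}{\epsilon n}\le\frac{\epsilon}{6K}\le\frac16.
$$

Choose index sets $T_t$ of size $n-R$ and a policy $\pi$ that jointly minimize the trimmed empirical cost from $(1,x)$. Call the minimum $J^*$. We show that $q=\pi_1(x)$ is $(3\epsilon,\eta)$-stable.

Let $\operatorname{dist}(S,S')\le r$, and let $D_t$ be the set of indices changed in period $t$. Let $\pi'$ be optimal for $S'$, and write $V'=V_1^{S'}(x)$. Draw independent uniform indices $I_1,\dots,I_\tau$, and run both policies from $x$ on the corresponding records of $S'$. Denote their period costs by $\kappa_t$ and $\kappa_t'$. Let $\sigma$ be the first period with $I_t\notin T_t\setminus D_t$, and set $\sigma=\tau+1$ if there is none. Put

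$$
P=\mathbb E\sum_{t<\sigma}\kappa_t,\qquad P'=\mathbb E\sum_{t<\sigma}\kappa_t'.
$$

*Cost before $\sigma$.* The records used before $\sigma$ are unchanged and have indices in the sets $T_t$. So $P\le J^*$.

Let $G_t$ be a uniformly random set of $|D_t\cap T_t|$ indices outside $T_t\cup D_t$, drawn independently of the $I_s$. There are $R-|D_t\setminus T_t|$ indices to choose from. Because $|D_t|\le r\le R$, this is enough, and each is chosen with probability at most $r/R\le\epsilon$.

The sets $(T_t\setminus D_t)\cup G_t$ have size $n-R$ and contain only unchanged records. The trimmed cost of $\pi'$ for these sets is therefore at least $J^*$. It consists of $P'$ and of costs incurred from period $\sigma$ onward, and the latter count only when $I_\sigma\in G_\sigma$. Averaging over the $G_t$ gives

$$
P\le J^*\le P'+\epsilon V'.\tag{S9}
$$

*Cost from $\sigma$ onward.* Follow $\pi$ through period $\sigma$ and then act optimally for $S'$. This shows that $W_1^{S'}(x,q)$ is at most $P$ plus the expectation, on $\{\sigma\le\tau\}$, of $Y_\sigma^{S'}$ at the state, action, and disturbance of the $\pi$-system.

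Apply (7) to compare this term with that of the $\pi'$-system, and average over the records $z^\circ$ with indices in $T_\sigma\setminus D_\sigma$. Write $p_t=\mathbb P[I_t\notin T_t\setminus D_t]\le\epsilon/(6K)$. The index $I_t$ is independent of the two states at time $t$, so

$$
W_1^{S'}(x,q)\le P+(1+\epsilon)(V'-P')+K\sum_t\frac{p_t}{1-p_t}\,\mathbb E\big[(\kappa_t+\kappa_t')1\{\sigma>t\}\big].
$$

The last term is at most $(\epsilon/3)(P+P')$. By (S9) and $P'\le V'$, this is at most $\epsilon V'$. A second use of (S9) gives $W_1^{S'}(x,q)\le(1+3\epsilon)V'$. $\square$

### S-2. Proofs for Section 5

Each $k_t$ is nondecreasing as its argument moves away from zero in either direction, and $k_t(2u)\ge2k_t(u)$. In particular, $\Gamma\ge2$.

**Proof of Theorem 3, part 1.** We first verify (7) for an arbitrary $\epsilon\in(0,1]$. Put $D=\Gamma^2$. For $s\ge t$ and all $u$,

$$
k_s(-2u)\le\Gamma k_t(u),\qquad k_s(2u)\le\Gamma k_t(-u)\le\Gamma k_t(-2u)\le Dk_t(u).\tag{S10}
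$$

Let $j=\lceil\log_2(D/\epsilon)\rceil$ and $\lambda=2^{-j}$. Convexity and repeated use of (S10) with $s=t$ give, for every period $s$,

$$
k_s(u+v)\le(1-\lambda)k_s(u)+\frac\lambda2k_s(2u)+\frac\lambda2k_s(2v/\lambda)\le(1+\epsilon)k_s(u)+D^{j+1}k_s(v).\tag{S11}
$$

Consider two systems that face the same demands and have post-order levels $y=x+q$ and $y'=x'+q'$ in period $t$. Let the first copy the optimal future orders of the second. Since $\phi$ is 1-Lipschitz, their net inventories differ in each period by some $v$ with $|v|\le|y-y'|$.

For any $z^\circ$, one of $y-z^\circ$ and $y'-z^\circ$ has absolute value at least $|y-y'|/2$. Hence (S10) gives, for $s\ge t$,

$$
k_s(v)\le D\big[k_t(y-z^\circ)+k_t(y'-z^\circ)\big].
$$

Summing (S11) over periods and taking empirical expectations proves (7) with

$$
K=\tau D^{j+2}\le\tau D^3(D/\epsilon)^{\log_2D}.
$$

By Theorem 2, $1/\eta(\epsilon)$ is bounded by a polynomial in $\tau$ and $1/\epsilon$ that depends only on $\Gamma$.

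Now run the stabilized procedure with accuracy $\epsilon'=\epsilon/(2\tau)$ and failure probability $\delta/\tau$. Theorem 1 gives the stated sample size. Let $\hat y_t\ge0$ be the resulting order at time $t$ in state zero, and use these numbers as base-stock levels. Define

$$
U_t(y)=\int\big[k_t(y-z)+V_{t+1}^F(\phi(y-z))\big]\,dF_t(z).
$$

The usual optimality equations give $V_t^F(x)=\inf_{y\ge x}U_t(y)$, with $U_t$ convex and possibly infinite. Demands are nonnegative, so backward induction shows that $U_t(y)\ge U_t(0)$ for $y<0$ and that $V_t^F$ is constant on $(-\infty,0]$. Thus $V_t^F(0)=\inf_yU_t(y)$.

A policy that starts from zero by ordering $\hat y_t$ costs at least $U_t(\hat y_t)$. By (2) and a union bound, with probability at least $1-\delta$,

$$
U_t(\hat y_t)\le(1+\epsilon')\inf_yU_t(y)\qquad\text{for all }t.
$$

On this event, $U_t(\max\{x,\hat y_t\})\le(1+\epsilon')V_t^F(x)$ for every $x$. This is immediate if $x\le\hat y_t$. If $x>\hat y_t$, then every $y\ge x$ satisfies

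$$
U_t(x)\le\max\{U_t(\hat y_t),U_t(y)\}\le(1+\epsilon')U_t(y).
$$

Backward induction now bounds the cost of the base-stock policy by $(1+\epsilon')^\tau V_t^F(x)\le(1+\epsilon)V_t^F(x)$, simultaneously for all $x$ and $t$. $\square$

**Proof of Theorem 3, part 2.** Suppose $n^*(\epsilon,\delta)<\infty$ for some $\epsilon<\infty$ and $\delta<1/2$. We show that $\Gamma<\infty$. Theorem 1 gives $\eta(\epsilon)>0$. Choose $n>1/\eta(\epsilon)$, so that a stable action tolerates one changed record. Put $\rho=1+\epsilon$ and $\alpha=1-1/(2\rho)$.

Fix $t$ and $v\ne0$, and let $w=|v|$. Consider state zero and a data set whose period-$t$ records all equal $w$. Let the later records either all equal $2w$ or all equal zero. For orders and period-$t$ demands in $[0,2w]$, the cost from period $t$ onward is then a function $f$ of the net inventory. In the two cases, respectively,

$$
f(u)=k_t(u),\qquad f(u)=k_t(u)+\sum_{s>t}k_s(u^+).
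$$

The empirical optimal cost is zero and is attained only by ordering $w$. Hence $w$ is the stable action. Change one period-$t$ record to $w-v$, and compare the order $w$ with the order $w-\alpha v$. Stability and convexity give

$$
f(v)\le\rho\big[(n-1)f(-\alpha v)+f((1-\alpha)v)\big]\le\rho nf(-\alpha v)+\tfrac12f(v).
$$

Therefore

$$
f(v)\le2\rho n\,f(-\alpha v)\qquad\text{for all }v.\tag{S12}
$$

Take $f=k_t$, and iterate (S12) an odd number $j$ of times, where $\alpha^j\le1/2$. With $\Gamma_1=(2\rho n)^j$, this yields

$$
k_t(2u)\le\Gamma_1k_t(-u)\qquad\text{for all }u\text{ and }t.
$$

As in (S10), it follows that $k_t(2u)\le\Gamma_1^2k_t(u)$. The second choice of $f$ in (S12) gives $k_s(v)\le2\rho nk_t(-v)$ for $s>t$ and $v>0$. Thus for $s>t$ and $u>0$,

$$
k_s(2u)\le2\rho nk_t(-2u)\le2\rho n\Gamma_1^2k_t(-u).
$$

For $s>t$ and $u<0$,

$$
k_s(2u)\le\Gamma_1k_s(-u)\le2\rho n\Gamma_1k_t(u)\le2\rho n\Gamma_1k_t(2u)\le2\rho n\Gamma_1^2k_t(-u).
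$$

Hence $\Gamma\le2\rho n\Gamma_1^2<\infty$. $\square$
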